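# Robust k-means Shortlists Below Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $k$-means++ of Deshpande, Kacham and Pratap does not return $k$ centers. It returns a shortlist of $O(k/\delta)$ points that *contains* $k$ centers giving a 5-approximation when $\delta n$ extra points are discarded. We ask how good a solution an efficiently computable shortlist of length linear in $k$ can contain. Sampling reaches factor $2+\epsilon$ and stops there. In high dimension, the constructions known to us that go below 2 need about $k^2$ candidates.

We give a polynomial-time algorithm that outputs $k/\delta^{O(1)}$ candidates containing a 1.9-approximation, in every dimension and for every fraction of outliers. The factor does not depend on $\delta$. For small $\delta$, no list of data points has this property. Moreover, no list of linear length can beat factor 2 cluster by cluster on every optimal clustering. Our proof therefore changes the clustering. Either averages of near neighbors already improve on 2, or a random process that moves the unknown optimum part of the way towards a linear programming solution does.

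## 1 Introduction

Let $X\subseteq\mathbb R^d$ consist of $n$ points, let $k\le n$, and let $0\le\beta<1$. In *robust $k$-means* we choose $k$ centers in $\mathbb R^d$, discard at most $\beta n$ points, and pay the sum of the squared distances from the remaining points to their nearest centers. We write OPT for the least possible cost.

Deshpande, Kacham and Pratap [7] separate two tasks: producing a short list of candidates, and selecting $k$ of them. Call $S\subseteq\mathbb R^d$ a *$\gamma$-shortlist* if some set of at most $k$ points of $S$ has cost at most $\gamma\cdot\mathrm{OPT}$ after at most $(\beta+\delta)n$ points are discarded. They construct a 5-shortlist of size $O(k/\delta)$. The factor $\gamma$ bounds the loss incurred before selection begins. We study how small it can be for lists that are computed in polynomial time and have length $O(k)$ for fixed $\delta$. There are two obstacles at $\gamma=2$.

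**Data points stop at two:** A uniformly random point of a cluster, used as its center, doubles the cost of the cluster in expectation. The clusters missed by $m$ uniform samples hold at most $kn/(em)$ points in expectation. So $O_\epsilon(k/\delta)$ samples form a $(2+\epsilon)$-shortlist with constant probability. Even all of $X$ is essentially no better (Proposition 8). Averages of $t$ samples reduce the factor to $1+1/t+\epsilon$ [10]. But we do not know which samples share a cluster, and listing all such averages takes about $(k/\delta)^t$ candidates.

**Cluster-by-cluster arguments stop at two:** The analysis in [7], following [1], fixes an arbitrary optimal clustering and finds a good candidate for almost all of its clusters. Below factor 2, a guarantee of this form is impossible for lists of linear length, wherever the candidates are placed (Proposition 9).

We overcome both obstacles by adding two kinds of candidates to a uniform sample: averages of near neighbors, and means of clusters drawn from a linear program.

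## 2 Our results

For every integer $t\ge2$, Algorithm 1 computes in polynomial time a shortlist of size $O_t(k/\delta^{8t+2})$ with factor
$$\gamma_t=2-0.32\,\frac{t-1}{3t+1}.$$
Here $t$ is the number of neighbors averaged. Midpoints already give $\gamma_2<1.955$, and $\gamma_{21}=1.9$. Theorem 1 is the precise statement, and Table 1 compares it with earlier work. Section 5 proves the two obstacles.

| Result | Factor | Length of list | Points discarded |
|---|---|---|---|
| [12] | $53.002+\epsilon$ | $k$ | $\beta n$ |
| [18] | $9+\epsilon$ | $k$ | $\beta n$ |
| [7] | $5$ | $O(k/\delta)$ | $(\beta+\delta)n$ |
| Uniform sample (folklore) | $2+\epsilon$ | $O_\epsilon(k/\delta)$ | $(\beta+\delta)n$ |
| All midpoints of a sample, via [10] | $1.5+\epsilon$ | $O_\epsilon(k^2/\delta^2)$ | $(\beta+\delta)n$ |
| This paper | $1.9$ | $k/\delta^{O(1)}$ | $(\beta+\delta)n$ |

Table 1: Polynomial-time shortlists for robust $k$-means in arbitrary dimension.

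## 3 Related work

Thresholded versions of $D^2$-sampling give constant factors with $O(k)$ centers and a constant-factor increase in the number of outliers [3, 8, 9]. Their centers are data points, so Proposition 8 applies to them.

Any approximation algorithm gives a shortlist of length $k$. Besides [12, 18], see [6, 2] for recent progress without outliers. All polynomial-time ratios known to us in arbitrary dimension exceed 2.

Bi-criteria algorithms [1, 17, 14] open $O(k)$ centers and can reach cost $(1+\epsilon)\mathrm{OPT}$ [14]. That guarantee uses all the centers at once, whereas a shortlist is judged by its best $k$ members. Matoušek's approximate centroid sets [15] contain a $(1+\epsilon)$-approximation but have size exponential in $d$. The list $k$-means problem [4] concerns exponentially long lists of complete solutions.

Our analysis borrows several ideas.

- Approximating a mean by a small sample is due to Inaba, Katoh and Imai [10].
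- The matrix $P$ in Lemma 5 is the clustering matrix of Peng and Wei [16]. Spectral arguments for $k$-means appear in a dual fitting setting in [2].
- Drawing centers at rates given by an LP goes back at least to Kleinberg and Tardos [11]. Balancing each opening against one expected closing is in the spirit of the iterative rounding of Byrka et al. [5].

Our process starts from the unknown optimal clustering. An approximation algorithm could not do this, but for a shortlist the resulting solution only has to exist.

**Algorithm 1** Shortlist for robust $k$-means

**Input:** $X$, $k$, $\beta$, an error parameter $0<\delta\le1$, and an integer $t\ge2$.

**Output:** a set $S\subseteq\mathbb R^d$.

Set $\varepsilon=\delta/10^6$, $K=\min\{n,\lceil n/(\varepsilon^6k)\rceil\}$ and $R=(k/\varepsilon)(8/\varepsilon^8)^t$. Let $N(x)$ be the $K$ points of $X$ nearest to $x$, including $x$. Call $x$ and $y$ *neighbors*, written $x\sim y$, if $y\in N(x)$ or $x\in N(y)$.

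1. Let $F$ consist of $\lfloor\varepsilon k\rfloor$ independent uniform samples from $X$. Set $S\leftarrow F$.
2. Repeat $\lceil 2R/\varepsilon\rceil$ times:
   - Draw $u\in X$ uniformly.
   - Draw $y_1,\dots,y_t$ independently. Each equals $u$ with probability $1/2$, and is otherwise a uniform neighbor of $u$.
   - Add $(y_1+\dots+y_t)/t$ to $S$.
3. Compute the fractional clustering of Lemma 3. If it has real sets, draw $k$ of them independently, with probabilities proportional to their weights, and add their means to $S$.
4. Return $S$.

## 4 Analysis of the shortlist

**Notation:** Repeated points are treated as distinct elements of $X$. For nonempty $A\subseteq X$, let $\mu_A$ be its mean and let
$$\phi(A)=\sum_{x\in A}\|x-\mu_A\|^2=\frac1{2|A|}\sum_{x,y\in A}\|x-y\|^2. \tag{1}$$
We also write $X$ for the $n\times d$ data matrix. The row of a matrix $U$ indexed by $x$ is $U(x)$. Inner products and norms of matrices are Frobenius. Put
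$$a=\Big\lceil \frac{\varepsilon n}{k}\Big\rceil,\qquad b=\Big\lceil \frac{n}{\varepsilon k}\Big\rceil,\qquad k'=(1+\varepsilon)k,\qquad z'=(\beta+3\varepsilon)n.$$
Since $k\le n$, we have $b\le 2n/(\varepsilon k)$ and $K\le 2n/(\varepsilon^6k)$.

**Theorem 1.** *Fix $t\ge2$. Algorithm 1 runs in time polynomial in the input size and $1/\delta$, and returns $O_t(k/\delta^{8t+2})$ points. With probability at least $10^{-4}$, they include at most $k$ centers whose cost is at most $\gamma_t\cdot\mathrm{OPT}$ after at most $(\beta+\delta)n$ points are discarded. The union of $O(\log(1/\xi))$ independent runs has this property with probability at least $1-\xi$.*

**Remark 1.** The improvement is in the factor and in the dependence on $k$. The dependence on $\delta$ is worse than in [7], and the polynomial in the running time has a very large degree. We make no claim of practicality and report no experiments.

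**Remark 2.** As in [7], the theorem does not select the $k$ centers in polynomial time.

We first replace the optimum by a clustering with controlled sizes and degrees.

**Lemma 2.** *There are at most $k'$ disjoint sets $A\subseteq X$, with sizes in $[a,b]$, that cover all but at most $z'$ points and have total cost $\Phi=\sum_A\phi(A)\le\mathrm{OPT}$. Every covered point has at most $2K/\varepsilon$ neighbors.*

*Proof.* Start with an optimal clustering. The numbers of neighbors sum to at most $2Kn$, so at most $\varepsilon n$ points have more than $2K/\varepsilon$ neighbors. Discard them. Cut each cluster into pieces of size $b$ and at most one smaller piece. This gives at most $k+n/b\le k'$ pieces. Discard the pieces of size less than $a$, which hold at most $k'\varepsilon n/k\le2\varepsilon n$ points. None of these steps increases the cost. ∎

We fix these sets and call them the *reference clusters*. The uncovered points are the *reference outliers*. The algorithm knows neither.

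A *fractional clustering* is a family of sets $H\subseteq X$ with weights $w_H>0$ such that $\sum_{H\ni x}w_H=1$ for every $x$. Each set is marked *real* or *null*. Real sets have sizes in $[a,b]$ and total weight at most $k'$. Null sets represent discarded points; they are singletons and have total weight at most $z'$.

**Lemma 3.** *In polynomial time we can compute a fractional clustering with $\ell:=\sum_Hw_H\phi(H)\le1.005\,\Phi$.*

*Proof.* Let $\mathcal C$ be the set of averages of 200 points of $X$, with repetition allowed. The average $c$ of 200 independent uniform points of a set $A$ satisfies $\mathsf E\sum_{x\in A}\|x-c\|^2=(1+1/200)\phi(A)$. So some $c\in\mathcal C$ serves $A$ at cost at most $1.005\,\phi(A)$.

Minimize $\sum_{c\in\mathcal C,\,x\in X}s_{cx}\|x-c\|^2$ over nonnegative variables subject to
$$s_{cx}\le y_c,\qquad a y_c\le\sum_xs_{cx}\le b y_c,\qquad o_x+\sum_cs_{cx}=1,\qquad \sum_cy_c\le k',\qquad\sum_xo_x\le z'.$$
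The reference clusters give a feasible solution of value at most $1.005\,\Phi$.

Take an optimal solution. The polytope $\{v\in[0,1]^X:a\le\sum_xv_x\le b\}$ has integral vertices. So for each $c$ with $y_c>0$ we can write $(s_{cx}/y_c)_x$, in polynomial time, as a convex combination of indicator vectors of sets with sizes in $[a,b]$. Make these sets real, with weights $y_c$ times their coefficients. Give the null set $\{x\}$ weight $o_x$, and omit sets of weight zero. Moving the center of each real set to its mean does not increase the cost. ∎

### 4.1 Centers from near neighbors

Join two distinct points by an edge of weight $1/|A|$ if they are neighbors and lie in the same reference cluster $A$. Let $L$ be the Laplacian of this weighted graph. Joining *all* pairs within each cluster would give a Laplacian that is an orthogonal projection. Hence $0\preceq L\preceq I$. Define
$$U=LX,\qquad W=\|U\|^2,\qquad V=\langle X,LX\rangle=\sum_A\frac1{2|A|}\sum_{\substack{x,y\in A\\ x\sim y}}\|x-y\|^2.$$
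Then $W\le V\le\Phi$. By (1), $V$ is the part of the reference cost that comes from pairs of neighbors. Its size determines which of two solutions we use.

Independently for each reference cluster $A$, choose a uniform *anchor* $u_A\in A$. Choose $t$ further independent uniform points of $A$, and replace by $u_A$ each one that is not a neighbor of $u_A$. Let $c_A$ be the average of the resulting $t$ points.

**Lemma 4.** *The centers $c_A$ have the following properties.*

1. $\mathsf E\sum_A\sum_{x\in A}\|x-c_A\|^2\le2\Phi-(1-1/t)V$.
2. *Charge each $x\in A$ the amount $\|x-c_A\|^2$ if $x\sim u_A$, and $\|x-u_A\|^2$ otherwise. The expected total charge is at most $2\Phi-W+2V/t$.*
3. *The pairs $(u_A,c_A)$ can be coupled with Step 2 so that each $c_A$ belongs to $S$ with probability at least $1-\varepsilon^2$.*

*Proof.* For $u\in A$, put $v(u)=\frac1{|A|}\sum_{y\in A,\,y\sim u}\|y-u\|^2$, so that $\sum_uv(u)=2V$. Given $u_A=u$, the vector $c_A-u$ is an average of $t$ independent vectors, each with mean $-U(u)$ and second moment $v(u)$. Therefore
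$$W':=\sum_A\sum_{u\in A}\mathsf E\big[\|c_A-u\|^2\mid u_A=u\big]=W+\frac{2V-W}{t}.$$
We use the expansion
$$\|x-c_A\|^2=\|x-u_A\|^2-2\langle x-u_A,c_A-u_A\rangle+\|c_A-u_A\|^2.$$
Summed over all $A$ and $x\in A$, the first term has expectation $2\Phi$ by (1).

For part 1, the second term contributes $-2\sum_A\sum_{u\in A}\langle u-\mu_A,U(u)\rangle$. This equals $-2V$, because $U$ sums to zero on each $A$. The third term contributes $W'$. The total is $2\Phi-(1-1/t)(2V-W)$, and $W\le V$.

For part 2, the last two terms are summed only over $x\sim u_A$. Since $\frac1{|A|}\sum_{x\in A,\,x\sim u}(x-u)=-U(u)$, the second term contributes $-2W$. The third contributes at most $W'\le W+2V/t$.

For part 3, let $p_A$ be the law of the tuple $\tau=(u,y_1,\dots,y_t)$ that defines $c_A$, after replacements. Let $q$ be the law of one tuple in Step 2. The degree bound in Lemma 2 gives
$$p_A(\tau)\le\frac na\max\Big\{2,\frac{4K}{\varepsilon a}\Big\}^t q(\tau)\le R\,q(\tau).$$
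Extend Step 2 to an infinite sequence of draws. If a draw $\tau$ has its first point in $A$, label it $A$ with probability $p_A(\tau)/(Rq(\tau))$. Each draw receives label $A$ with probability $1/R$, and given that label it has law $p_A$. The first draws with the different labels are therefore independent and have the required laws. Label $A$ is absent from the first $\lceil2R/\varepsilon\rceil$ draws with probability at most $e^{-2/\varepsilon}\le\varepsilon^2$. ∎

Part 1 improves on factor 2 when $V$ is a constant fraction of $\Phi$. Part 2 is useful for the following reason. If $x\not\sim u_A$, then $u_A\notin N(x)$, and so
$$F\cap N(x)\ne\emptyset\quad\Longrightarrow\quad\min_{f\in F}\|x-f\|\le\|x-u_A\|. \tag{2}$$
Thus the small set $F$ can serve such a point $x$ within its charge, and $x$ does not need $c_A$. When $V$ is small, most of the charge comes from these points. We can then afford to exchange some of the centers $c_A$ for others.

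### 4.2 Moving towards the fractional clustering

The following process is used only in the analysis. It runs for time $\eta=\ln(4/3)$. Every open center has an anchor in $X$, and every point of $X$ owns a *token* located in $X$. The set $F$ is kept separately and never changes.

**Start.** Open every $c_A$, with anchor $u_A$.

- If $x\in A$ and $x\sim u_A$, assign $x$ to $c_A$ and put its token at $u_A$.
- If $x\in A$ and $x\not\sim u_A$, assign $x$ to $F$ and put its token at $x$.
- If $x$ is a reference outlier, mark it *discarded* and put its token at $x$.

**Rings.** Each set $H$ of the fractional clustering rings at the times of an independent Poisson process of rate $w_H$. When $H$ rings:

1. Close every open center whose anchor is in $H$.
2. Choose $u\in H$ uniformly, and move every token located in $H$ to $u$. We say that these tokens are *hit*.
3. If $H$ is real, open a center at $\mu_H$ with anchor $u$. Assign to it the owners of the hit tokens, including any that were marked discarded. If $H$ is null, mark those owners discarded.

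A point assigned to an open center always has its token at that center's anchor. So when a center closes, all its points are reassigned or discarded.

At time $\eta$, a point whose token was never hit keeps its charge from Lemma 4(2), or charge zero if it is a reference outlier. Any other point $x$ is charged $\|x-\mu_H\|^2$, where $H$ is the last set that hit its token. We make this charge even when $H$ is null, which only overestimates the cost.

**Lemma 5.** *The expected total charge at time $\eta$ is at most $1.8391\,\Phi+\frac{t+3}{2t}V$.*

*Proof.* Let
$$P=\sum_H\frac{w_H}{|H|}\mathbf 1_H\mathbf 1_H^{\mathsf T}.$$
This matrix is symmetric, stochastic and positive semidefinite. It satisfies
$$(PX)(x)=\sum_{H\ni x}w_H\mu_H,\qquad \langle X,PX\rangle=\sum_Hw_H|H|\,\|\mu_H\|^2=\|X\|^2-\ell .$$
The starting position of the token of $x$ is distributed as row $x$ of $Q=I-L$, which is also symmetric and stochastic.

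Wherever a token is, it is hit at total rate 1, and each hit moves it according to $P$. The number of hits is therefore Poisson with mean $\eta$. It is independent of the initial choices and of the successive sets $H_1(x),H_2(x),\dots$ that would hit the token of $x$ if the process ran forever.

Fix $j\ge1$. Just before its $j$-th hit, the token of $x$ is distributed as row $x$ of the doubly stochastic matrix $QP^{j-1}$. Hence
$$\sum_x\Pr[H_j(x)=H]=w_H|H|,\qquad \mathsf E\,\mu_{H_j(x)}=(QP^jX)(x). \tag{3}$$
Using $QX=X-U$ and $\langle U,X\rangle=V$, we obtain
$$\begin{aligned}\sum_x\mathsf E\|x-\mu_{H_j(x)}\|^2&=\|X\|^2-2\langle X-U,P^jX\rangle+\langle X,PX\rangle\\&=2\langle X-U,(I-P^j)X\rangle+2V-\ell .\end{aligned}$$

Now average over the number of hits. It is zero with probability $3/4$, and
$$G:=\sum_{j\ge1}e^{-\eta}\frac{\eta^j}{j!}(I-P^j)=I-e^{-\eta(I-P)}.$$
By Lemma 4(2), the expected total charge is at most
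$$\frac34\Big(2\Phi-W+\frac{2V}t\Big)+\frac{2V-\ell}4+2\langle X,GX\rangle-2\langle U,GX\rangle .$$
Since $-2\langle U,GX\rangle\le\frac34W+\frac43\|GX\|^2$, this is at most
$$\frac32\Phi+\frac{t+3}{2t}V-\frac\ell4+\Big\langle X,\Big(2G+\frac43G^2\Big)X\Big\rangle. \tag{4}$$

For $\sigma\ge0$ and $h=1-e^{-\sigma}$ we have $\sigma\ge h+h^2/2+h^3/3$. Therefore
$$2h+\frac43h^2\le2\sigma+h\Big(\frac h3-\frac{2h^2}3\Big)\le2\sigma+\frac h{24}\le\frac{49}{24}\sigma .$$
Apply this to the eigenvalues of $\eta(I-P)$. The last term of (4) is then at most $\frac{49}{24}\eta\,\langle X,(I-P)X\rangle=\frac{49}{24}\eta\ell$. Finally, Lemma 3 gives
$$\Big(\frac{49}{24}\ln\frac43-\frac14\Big)\ell\le0.33736\cdot1.005\,\Phi\le0.3391\,\Phi.\qquad∎$$

It remains to show that the process nearly preserves the numbers of centers and of outliers. We use a standard fact.

**Theorem 6** (Poincaré inequality [13, Chapter 18]). *Let $\Pi$ be a Poisson process with intensity measure $\lambda$, and let $Y(\Pi)$ be square integrable. Then*
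$$\operatorname{Var}Y\le\int\mathsf E\big[(Y(\Pi\cup\{\omega\})-Y(\Pi))^2\big]\,\lambda(d\omega).$$

**Lemma 7.** *Suppose $k\ge\varepsilon^{-6}$. With probability at least $1-4\varepsilon^2$, at time $\eta$ at most $k'+\varepsilon k$ centers are open and at most $z'+\varepsilon n$ points are marked discarded.*

*Proof. Centers.* Let $Y$ be the number of open centers at time $\eta$. A center opened at time $s$ survives exactly when no later ring contains its anchor. This has probability $e^{-(\eta-s)}$, wherever the anchor is. Thus $\mathsf EY\le\frac34k'+\frac14k'=k'$, and conditioning on the initial anchors does not change this mean.

Let $D_H$ count the centers ever opened whose anchors lie in $H$. Inserting one ring of $H$ increases $Y$ by at most 1, and only if $H$ is real. It decreases $Y$ by at most $D_H$. Apply Theorem 6 conditionally on the initial anchors and then average:
$$\operatorname{Var}Y\le\eta\Big(k'+\sum_Hw_H\,\mathsf ED_H^2\Big).$$

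The variable $D_H$ is a sum of independent Bernoulli variables and an independent Poisson variable, so $\operatorname{Var}D_H\le\mathsf ED_H$. Reference clusters and real sets have size at least $a$, so $\mathsf ED_H\le(1+\eta)b/a\le3/\varepsilon^2$. Consequently $\mathsf ED_H^2\le4\varepsilon^{-2}\,\mathsf ED_H$.

The sum $\sum_Hw_HD_H$ equals the number of centers ever opened, whose mean is at most $(1+\eta)k'\le2k$. Hence $\operatorname{Var}Y\le3k/\varepsilon^2$. By Chebyshev's inequality,
$$\Pr[Y>k'+\varepsilon k]\le\frac{3}{\varepsilon^4k}\le3\varepsilon^2.$$

*Outliers.* Let $Z$ be the fraction of points marked discarded at time $\eta$. Such a point is either a reference outlier whose token was never hit, or a point whose token was last hit by a null set. By (3), $n\,\mathsf EZ\le\frac34z'+\frac14z'=z'$.

Pick two points independently and uniformly. Both end up discarded with probability $\mathsf EZ^2$. If the second point instead uses an independent copy of all anchors and rings, this probability is $(\mathsf EZ)^2$. We couple the two experiments.

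The starting positions of the tokens can be made to agree unless the two points lie in the same reference cluster. This has probability at most $b/n$. When the tokens are at $p$ and $p'$, the experiments have the same transitions except for rings of sets containing both positions. These have total rate $r(p,p')=\sum_{H\ni p,p'}w_H$ in the first experiment and $2r(p,p')$ in the second. So the experiments can be coupled to separate at rate at most $3r(p,p')$.

In the second experiment, the two positions are independent and uniform at every time. The mean of $r$ is therefore $\sum_Hw_H|H|^2/n^2\le b/n$. It follows that
$$\operatorname{Var}Z\le(1+3\eta)\frac bn\le\frac4{\varepsilon k}\le4\varepsilon^5 .$$
Thus $\Pr[Z>\mathsf EZ+\varepsilon]\le4\varepsilon^3$. Adding the two failure probabilities proves the lemma. ∎

*Proof of Theorem 1.* The size and running time follow from the description of the algorithm and Lemma 3. For the cost, put
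$$\nu=\frac{0.3218\,t}{3t+1},\qquad \bar\gamma=2-0.3218\,\frac{t-1}{3t+1}.$$
Since $t\ge2$, we have $\bar\gamma\le\gamma_t-1/4000$.

*Case 1: $V\ge\nu\Phi$.* Assign each reference cluster $A$ to $c_A$, and charge each of its points its squared distance to $c_A$. By Lemma 4(1), the expected total charge is at most $\bar\gamma\Phi$. Discard the reference outliers and all clusters with $c_A\notin S$. By Lemma 4(3) and Markov's inequality, those clusters hold more than $\varepsilon n$ points with probability at most $\varepsilon$.

*Case 2: $V<\nu\Phi$.* Then some two points are not neighbors, so $K<n$ and $k>\varepsilon^{-6}$. Run the process of Section 4.2. By Lemma 5, the expected total charge is at most
$$\Big(1.8391+0.1609\,\frac{t+3}{3t+1}\Big)\Phi=\bar\gamma\Phi .$$

Couple the successive real rings with the draws of Step 3. Their number is Poisson with mean at most $0.3k$. By Chebyshev's inequality it exceeds $k$ with probability at most $1/k\le\varepsilon^6$. Outside this event, every center opened by a ring lies in $S$.

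In addition to the marked points, discard every $x\in A$ with $c_A\notin S$, and every $x$ with $F\cap N(x)=\emptyset$. For a given $x$, the second event has probability at most $e^{-K\lfloor\varepsilon k\rfloor/n}\le\varepsilon^2$. So more than $\varepsilon n$ additional points are discarded with probability at most $2\varepsilon$. By (2), every remaining point is served within its charge by $F$ or by an open center in $S$. Lemma 7 bounds the numbers of open centers and marked points.

*Conclusion in both cases.* With probability at least $1-3\varepsilon$, we have at most $(1+3\varepsilon)k$ centers from $S$ that serve all but $(\beta+5\varepsilon)n$ points within their charges. By Markov's inequality, the total charge is at most $\gamma_t\Phi$ with probability at least $1-\bar\gamma/\gamma_t\ge1/8000$. (If $\Phi=0$, the charge is zero almost surely.) Both events hold with probability at least $10^{-4}$.

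Keep the $k$ centers that serve the most points, and discard the points served by the others. This discards at most $3\varepsilon n$ more points. In total at most $(\beta+8\varepsilon)n\le(\beta+\delta)n$ points are discarded, and the cost is at most $\gamma_t\Phi\le\gamma_t\cdot\mathrm{OPT}$. Every superset of a shortlist is a shortlist, which gives the last claim of the theorem. ∎

## 5 The two obstacles

The first example is standard.

**Proposition 8.** *For $\beta=0$ and $k<n$, there is an instance in which no subset of $X$ is a $\gamma$-shortlist with $\gamma<2-2\delta n/(n-k)$.*

*Proof.* Let $X$ be the standard basis of $\mathbb R^n$. By (1), $\phi(A)=|A|-1$, so $\mathrm{OPT}=n-k$. With $k$ centers from $X$ and at most $\delta n$ points discarded, at least $n-k-\delta n$ points pay 2 each. ∎

For $0<\theta\le1$, say that a list *serves* a cluster $A$ if it contains a point $c$ with $\sum_{x\in A}\|x-c\|^2\le(2-\theta)\phi(A)$.

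**Proposition 9.** *Let $X=\{0,1\}^d$, $k=2^{d-1}$ and $\beta=0$. Suppose that, for each optimal clustering, a random list $S\subseteq\mathbb R^d$ serves at least half of its clusters with probability at least $1/2$. Then $\mathsf E|S|\ge\frac\theta4\,k\log_2(2k)$.*

*Proof.* By (1), $\phi(A)\ge(|A|-1)/2$, so every clustering costs at least $k/2$. The edges of the cube in any one direction attain this bound. This gives $d$ optimal clusterings with no cluster in common.

A point serves an edge exactly when its squared distance from the midpoint is at most $(1-\theta)/4$. Distinct midpoints have squared distance at least $1/2$. By (1), the average squared distance from any point to $m$ distinct midpoints is at least $(1-1/m)/4$. So one point serves at most $1/\theta$ edges. The list serves at least $dk/4$ edges in expectation, and the bound follows. ∎

## 6 Conclusion and open questions

Factor 2 is a limit for data points and for cluster-by-cluster arguments. Polynomial-time shortlists of linear length can go below it, to 1.9.

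We have not determined the best possible factor. In particular, we have no hardness result that rules out a $(1+\epsilon)$-shortlist of length $O_{\epsilon,\delta}(k)$. It is also open whether a factor below 2 is possible with length $O(k/\delta)$ and running time comparable to robust $k$-means++, or with length $O(k)$ and no extra outliers.
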